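# Operator Equations in Banach Spaces That Admit No Stable Discretization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear operator on a Banach space with a basis has a bounded generalized inverse. We ask whether its equation can always be approximated by finite systems in a consistent and stable way, and show that it cannot. We construct a reflexive space, real or complex, with a 1-unconditional basis, and a bounded projection $A$ on it with the following property: whenever finite rank operators on this space converge pointwise to $A$, the norms of their generalized inverses tend to infinity. On a second space of the same kind we construct an invertible operator, a permutation of the basis, whose Galerkin equations are singular or unstable for every sequence of finite rank projections converging pointwise to the identity. Both obstructions are Fredholm indices, and both are detected by an inequality of Grothendieck type for mixed norms. The spaces are not uniformly convex.

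## 1. Introduction

Let $A$ be a bounded linear operator on a Banach space $X$, with closed and complemented range and null space. The equation

$$Ax=b \tag{1}$$

then has a best approximate solution $A^+b$, which depends continuously on $b$. To calculate it, one replaces (1) by equations

$$A_\nu x=b,\qquad \nu=1,2,\dots, \tag{2}$$

with operators $A_\nu$ of finite rank, and takes $A_\nu^+b$ as the approximation. Wolkowicz and Zlobec [21] extended the theory of Kantorovich [12] to this setting and deduced the convergence of a Galerkin method. Their hypotheses tie the approximations closely to $A$. For instance, they use a basis of its range, or a basis of $X$ whose projections commute with a projection onto that range.

Such theorems leave open whether a successful scheme exists at all. Assume that $X$ has a basis, so that the space itself presents no difficulty. There are two basic questions.

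(i) Are there finite rank operators $A_\nu$, converging pointwise to $A$, whose generalized inverses stay bounded?

(ii) If $A$ is invertible, are there finite rank projections $P_\nu$, converging pointwise to $I$, for which the Galerkin sections $P_\nu AP_\nu$ have uniformly bounded inverses on $P_\nu X$?

In Hilbert space the answer to (i) is yes. In complex Hilbert space so is the answer to (ii), by the polar decomposition and the Weyl–von Neumann theorem; see Gohberg and Fel'dman [9, Chapter II]. A prescribed sequence of projections may fail, as Treil' [20] showed for Toeplitz operators. Generalized inverses of prescribed approximations were studied by Moore and Nashed [17] and Heinig and Hellinger [10]. For invertible operators on separable reflexive spaces, Arendt, Chalendar and Eymard [1, Theorem 3.2] proved that a convergent Petrov–Galerkin method exists exactly when the space has a finite dimensional decomposition. There the trial and test spaces are chosen independently, and the answer does not depend on the operator.

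We show that both questions have negative answers, for real and for complex scalars, in reflexive spaces with a 1-unconditional basis. Theorem 1 gives a projection $A$ for which every sequence as in (i) is unstable. Approximation by equations of the second kind fails too. Theorem 2 gives an invertible permutation of the basis for which (ii) fails. Nevertheless, the generalized inverses of its coordinate sections converge to $A^{-1}$. Thus the singular approximate equations admitted in [21] can be indispensable even when the exact equation is nonsingular.

The closest earlier examples are Szarek's space with the bounded approximation property and no basis [19], and an unpublished space of Read, reported in [3], which has that property but no sequence of finite rank projections tending to the identity. Such spaces can be realized as ranges of projections in spaces with bases. This does not settle (i), because the ranges of the $A_\nu$ need not lie in the range of $A$. Indeed, Remark 3 shows that no isomorphic property of the range can imply Theorem 1.

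Several ideas are borrowed. The operator of Theorem 2 elaborates Douady's shift between two incomparable spaces [6]. The projection of Theorem 1 is assembled from projections familiar in the theory of topological insulators [18], where a nonzero index excludes *localized* orthonormal bases; see Ludewig and Thiang [15]. The use of an index to obstruct finite rank approximation recalls the theory of quasitriangular operators [7]. Lemma 2 adapts the truncation proof of Grothendieck's inequality, as presented in [5, Chapter 1]. What we add is a norm that forces a weak form of locality on *every* bounded operator, so that the index obstructs all approximations.

Section 2 reduces (i) to a question about projections. Section 3 proves the basic inequality, and Section 4 constructs the spaces. Section 5 bounds the indices that can occur for approximable operators. The two main theorems follow in Sections 6 and 7.

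## 2. Discretizations and Generalized Inverses

We write $l_b(X)$ for the bounded linear operators on $X$, and $R(T)$ and $N(T)$ for the range and null space of $T$. Further, $[T,T']=TT'-T'T$ and $\operatorname{ind}T=\dim N(T)-\operatorname{codim}R(T)$. A *projection* is a bounded idempotent. For operators, $T_\nu\to T$ always means strong, that is pointwise, convergence. Strongly convergent sequences are bounded, and their products converge strongly.

An operator $B\in l_b(X)$ is an *inner inverse* of $A$ if $ABA=A$. If also $BAB=B$, it is a *generalized inverse* and is denoted by $A^+$. A *discretization* of $A$ is a sequence of finite rank operators $A_\nu\in l_b(X)$ with $A_\nu\to A$. It is *stable* if the $A_\nu$ have inner inverses with uniformly bounded norms.

In the notation of [21, Section 5], a finite dimensional approximate operator $\bar A$ with bounded connecting maps gives the finite rank operator $H_0^{-1}\bar AJ$. The solution operator $J_0^{-1}\bar A^+H$ is a generalized inverse of it. Our definition therefore includes all such schemes that are pointwise consistent.

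**LEMMA 1.** *Let $A$ have a generalized inverse $A^+$. Suppose that $A_\nu\to A$, and that the $A_\nu$ have uniformly bounded inner inverses $B_\nu$. Then there are projections $e_\nu$ with $N(e_\nu)=N(A_\nu)$ and $e_\nu\to A^+A$.*

*Proof.* The operator $B_\nu'=B_\nu+(I-B_\nu A_\nu)A^+$ is another inner inverse of $A_\nu$. Hence $e_\nu=B'_\nu A_\nu$ is a projection with null space $N(A_\nu)$. Moreover,

$$e_\nu=A^+A_\nu+B_\nu(A_\nu-A_\nu A^+A_\nu),$$

and the expression in parentheses tends strongly to $A-AA^+A=0$. □

*Remark 1.* Suppose that there are finite rank projections $P_\nu$ on $R(A)$ tending to the identity. Then $P_\nu A$ is a stable discretization of $A$, with inner inverse $A^+$. This settles (i) in separable Hilbert spaces, and for invertible operators on any space with a basis.

## 3. An Inequality for Operators on Sequence Lattices

In Sections 3–5 the scalars are complex. The letter $c$ denotes absolute positive constants, which may change from one occurrence to the next.

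A *sequence lattice* is a Banach space of functions on a countable set in which the unit vectors form a normalized 1-unconditional basis. For a finite tuple $\mathbf x=(x_1,\dots,x_m)$ in such a space, put

$$S(\mathbf x)=\Big\|\Big(\sum_i|x_i|^2\Big)^{1/2}\Big\|,\qquad 
\sigma(\mathbf x)=\sup_{\sum|\lambda_i|^2\le1}\Big\|\sum_i\lambda_ix_i\Big\|=\sup_{\|\phi\|\le1}\Big(\sum_i|\phi(x_i)|^2\Big)^{1/2}.$$

Then $\sigma(\mathbf x)\le S(\mathbf x)\le\sum\|x_i\|$. Operators act on tuples term by term.

A lattice is *$p$-convex with constant $M$* if $\|(\sum|x_i|^p)^{1/p}\|\le M(\sum\|x_i\|^p)^{1/p}$ for all tuples. It is *$p$-concave with constant $M$* if $(\sum\|x_i\|^p)^{1/p}\le M\|(\sum|x_i|^p)^{1/p}\|$ for all tuples. By Minkowski's inequality, an iterated $l_p$ norm with exponents in $[\alpha,\beta]$ is $\alpha$-convex and $\beta$-concave with constant 1.

Let $g_1,g_2,\dots$ be independent complex Gaussian variables with mean zero and $\mathbb E|g_i|^2=1$. We use four standard facts.

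(F1) (Grothendieck–Krivine [14, Theorem 1.f.14].) An operator $T$ between Banach lattices satisfies $S(T\mathbf x)\le c\|T\|S(\mathbf x)$. The complex case follows by taking real and imaginary parts.

(F2) ([14, Proposition 1.d.4].) The dual of a $\beta$-convex lattice is $\beta'$-concave with the same constant, where $1/\beta+1/\beta'=1$.

(F3) (Gaussian concentration [13].) If $G=\sum g_ix_i$ and $s>0$, then $\mathbb P\{\|G\|>\mathbb E\|G\|+s\sigma(\mathbf x)\}\le e^{-s^2}$.

(F4) (Dvoretzky–Rogers [16, Chapter 3], applied to the underlying real space.) Every $d$-dimensional complex normed space contains a tuple $(x_1,\dots,x_d)$ with $\frac14\le\|x_i\|\le1$ and $\sigma(\mathbf x)\le2$.

We say that a lattice has property $(G_\alpha)$ if

$$\mathbb E\Big\|\sum_ig_ix_i\Big\|\le\sqrt\alpha\,S(\mathbf x)$$

for all tuples. This holds if the lattice is $\alpha$-concave with constant 1 and $\alpha\ge2$, because $(\mathbb E|g_1|^\alpha)^{1/\alpha}\le\sqrt\alpha$.

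An *$(\alpha,\beta)$-layering* of a sequence lattice $W$ is a partition of its index set into sets $\kappa$ with two properties. First, the functions supported in any one $\kappa$ form a lattice with $(G_\alpha)$. Second,

$$\|f\|=\big\|(\|f|_\kappa\|)_\kappa\big\|_E$$

for a sequence lattice $E$ that is $\beta$-convex with constant 8. A layering defines the seminorm

$$\Lambda(\mathbf x)=\big\|(\sigma(\mathbf x|_\kappa))_\kappa\big\|_E\le S(\mathbf x).$$

**LEMMA 2.** *Let $W$ have an $(\alpha,\beta)$-layering, where $\alpha\ge1$ and $\beta$ is a positive even integer. Then, for every $T\in l_b(W)$ and every tuple $\mathbf x$,*

$$\Lambda(T\mathbf x)\le c\|T\|\Big(\Lambda(\mathbf x)+\sqrt{\alpha/\beta}\;S(\mathbf x)\Big). \tag{3}$$

*Proof.* By continuity, we may assume that the $x_i$ are finitely supported. For each $\kappa$, choose a functional $\phi_\kappa$ of norm at most 1 at which $\sigma((T\mathbf x)|_\kappa)$ is attained. Define $V:W\to E$ by $Vf=(\phi_\kappa((Tf)|_\kappa))_\kappa$. Then $\|V\|\le\|T\|$ and $\Lambda(T\mathbf x)=S(V\mathbf x)$.

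By duality, it suffices to bound $|\sum\langle Vx_i,y_i\rangle|$ for finitely supported $y_i\in E^*$ such that $\rho=(\sum|y_i|^2)^{1/2}$ has norm at most 1. Where $\rho(\kappa)\ne0$, set

$$\zeta_\kappa=\frac1{\rho(\kappa)}\sum_i\bar g_iy_i(\kappa),\qquad 
\Psi(\kappa)=\rho(\kappa)\,\frac{\zeta_\kappa|\zeta_\kappa|^{\beta-2}}{(\beta/2)!},$$

and set $\Psi(\kappa)=0$ elsewhere. Each $\zeta_\kappa$ is a standard complex Gaussian, so $\mathbb E|\zeta_\kappa|^{2s}=s!$. Also $g_i-\bar\zeta_\kappa y_i(\kappa)/\rho(\kappa)$ is independent of $\zeta_\kappa$. Hence $\mathbb E\,g_i\Psi=y_i$, and with $G=\sum g_ix_i$ we obtain

$$\sum_i\langle Vx_i,y_i\rangle=\mathbb E\langle VG,\Psi\rangle .$$

The moment formula gives, coordinatewise,

$$(\mathbb E|\Psi|^{\beta'})^{1/\beta'}=\big((\beta/2)!\big)^{-1/\beta}\rho\le\frac{3\rho}{\sqrt\beta},\qquad 
(\mathbb E|\Psi|^2)^{1/2}=\frac{\sqrt{(\beta-1)!}}{(\beta/2)!}\,\rho\le2^{\beta/2}\rho. \tag{4}$$

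By (F2) and the first of these estimates, $\mathbb E\|\Psi\|\le24/\sqrt\beta$.

Write $G=G'+G''$, where $G''$ is the restriction of $G$ to those $\kappa$ for which

$$\|G|_\kappa\|>\sqrt\alpha\,S(\mathbf x|_\kappa)+2\sqrt\beta\,\sigma(\mathbf x|_\kappa).$$

Then $\|G'\|\le\sqrt\alpha\,S(\mathbf x)+2\sqrt\beta\,\Lambda(\mathbf x)$ always. Therefore $|\mathbb E\langle VG',\Psi\rangle|$ is bounded by the right side of (3).

By $(G_\alpha)$ and (F3), a given $\kappa$ is included in $G''$ with probability at most $e^{-4\beta}$. The Cauchy–Schwarz inequality now gives, coordinatewise,

$$\mathbb E|G''|^2\le e^{-2\beta}(\mathbb E|G|^4)^{1/2}=\sqrt2\,e^{-2\beta}\sum_i|x_i|^2 .$$

Since $G''$ has finitely many nonzero coordinates, it is a finite sum $\sum\varepsilon_sf_s$, with $f_s\in W$ and orthonormal scalar random variables $\varepsilon_s$. The last estimate says that $S(\mathbf f)\le2e^{-\beta}S(\mathbf x)$. Bessel's inequality gives $\sum_s|\mathbb E\,\varepsilon_s\Psi|^2\le\mathbb E|\Psi|^2$. Thus, by (4) and (F1),

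$$|\mathbb E\langle VG'',\Psi\rangle|=\Big|\sum_s\langle Vf_s,\mathbb E\,\varepsilon_s\Psi\rangle\Big|\le2^{\beta/2}S(V\mathbf f)\le c\|T\|\,2^{\beta/2}e^{-\beta}S(\mathbf x).$$

Since $2^{\beta/2}e^{-\beta}\le\beta^{-1/2}$, this proves (3). □

## 4. Construction of the Spaces

Fix $n\in\{1,4\}$. The space $X$ will be a sum of sequence lattices $X_1,X_2,\dots$, which we call its *stages*. We usually omit the index $j$ from the parameters of the $j$th stage.

Choose points $v_1,\dots,v_L$ on the Euclidean unit sphere of $\mathbb R^n$ so that every point of the sphere is within $1/j$ of one of them. Put $\beta_0=1$, and choose an even integer

$$p_0\ge\max\{(n+1)Lj,\ j^2\beta_{j-1}\}. \tag{5}$$

Define

$$q=4(2j)^{2L+4},\qquad p_t=p_0q^t\quad(0\le t\le L+1),\qquad \beta_j=p_{L+1},\qquad d=d_j=q^{p_L}. \tag{6}$$

The index set of the stage is

$$\Gamma=\mathbb Z^n\times\{1,\dots,8d\}\subset\mathbb Z^{n+1},$$

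and we write its points as $\gamma=(a,l)$. The finite set of points with $|a|<8d$ is the *core*. For $1\le t\le L$, let

$$h_t(a)=\Big\lfloor\max\big\{0,\ 2|a|-j\,\big|a-|a|v_t\big|\big\}\Big\rfloor .$$

Let $\varphi_t(\gamma)\in\mathbb Z^{n+1}$ be obtained by replacing each coordinate of $\gamma$ by the nearest point of $[-h_t(a),h_t(a)]$. Thus $\varphi_t$ vanishes outside the cone

$$K_t=\big\{(a,l)\in\Gamma:\ a\ne0,\ \big|a/|a|-v_t\big|<2/j\big\}.$$

For $0\le t\le L$, a *$t$-block* is a nonempty level set of $(\varphi_{t+1},\dots,\varphi_L)$. The only $L$-block is $\Gamma$. On a 0-block $\kappa$, let $\|f\|_\kappa$ be the $l_{p_0}$ norm of $f|_\kappa$. On a $t$-block $\kappa$ with $t\ge1$, let

$$\|f\|_\kappa=\Big(\sum_{\kappa'}\|f\|_{\kappa'}^{p_t}\Big)^{1/p_t},$$

where the sum is over the $(t-1)$-blocks in $\kappa$. Finally, let $X_j=\{f:\|f\|_\Gamma<\infty\}$. This is a reflexive sequence lattice, $p_0$-convex and $p_L$-concave with constant 1.

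**LEMMA 3.** (a) *Each 0-block has at most one point outside the core.*

(b) *For $1\le t\le L$, the points of a $t$-block that lie outside $K_t$ belong to a single $(t-1)$-block.*

(c) *If a matrix indexed by $\Gamma$ satisfies $|m(\gamma,\gamma')|\le\mu(\gamma-\gamma')$, then its operator norm on $X_j$ is at most $11\sum_z(1+|z|)\mu(z)$.*

*Proof.* (a) Let $\gamma=(a,l)$ lie outside the core. For some $t$ we have $|a/|a|-v_t|\le1/j$. Then $h_t(a)\ge\lfloor|a|\rfloor$, and so $\varphi_t(\gamma)=\gamma$. If $\gamma'$ is in the same 0-block, then $\gamma=\varphi_t(\gamma')$. Hence each coordinate of $\gamma$ lies between 0 and the corresponding coordinate of $\gamma'$. If $\gamma'$ is also outside the core, the roles can be exchanged, and $\gamma=\gamma'$.

(b) This holds because $\varphi_t=0$ outside $K_t$.

(c) For $z\in\mathbb Z^{n+1}$, let $(\tau_zf)(\gamma)=f(\gamma-z)$, with value 0 if $\gamma-z\notin\Gamma$. The matrix is a sum of the operators $\tau_z$, each multiplied by a function bounded by $\mu(z)$. It therefore suffices to show that $\|\tau_z\|\le11|z|$ for $z\ne0$.

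When $\gamma$ is replaced by $\gamma+z$, the value of $h_t$ changes by at most $(2+2j)|z|+1\le5j|z|$. Each coordinate of $\varphi_t$ then changes by at most $5j|z|$ as well. Classify the points $\gamma\in\Gamma\cap(\Gamma-z)$ by the value of

$$\big(\varphi_t(\gamma+z)-\varphi_t(\gamma)\big)_{t=1}^L .$$

There are at most $(11j|z|)^{(n+1)L}$ classes. Two points of one class share a $t$-block if and only if their translates do. Hence $\tau_z$ is isometric on functions supported in one class. The translated classes are disjoint, so $p_0$-convexity and (5) give

$$\|\tau_z\|\le(11j|z|)^{(n+1)L/p_0}\le(11j|z|)^{1/j}\le11|z|.\qquad\square$$

To join the stages we use the dual $\mathcal T$ of Johnson's modified Tsirelson space [11], [4, Chapter V]. It is a reflexive sequence lattice in which

$$\big\|\max_{i\le m}|x_i|\big\|\le2\max_{i\le m}\|x_i\| \tag{7}$$

whenever the $x_i$ vanish on the first $m$ coordinates. For disjoint vectors, (7) is dual to the defining lower estimate of Johnson's space. The general case follows by restricting the $x_i$ to disjoint sets on which they attain the maximum.

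**LEMMA 4.** *For every integer $\beta\ge2$, the elements of $\mathcal T$ that vanish on the first $4^\beta$ coordinates form a $\beta$-convex lattice with constant 8.*

*Proof.* Put $m=4^\beta$. Let $\xi$ be a random element of the unit ball of this lattice, taking finitely many values. It suffices to show that $\|(\mathbb E|\xi|^\beta)^{1/\beta}\|\le8$. Indeed, one can then let $\xi=x_i/\|x_i\|$ with probability proportional to $\|x_i\|^\beta$.

Take independent copies $\xi_i$ and put $F_s=\mathbb E\max_{i\le m^s}|\xi_i|$. Iterating (7) gives $\|F_s\|\le2^s$. At a fixed coordinate, let $\xi^*$ be the decreasing rearrangement of $|\xi|$ on $(0,1)$. The maximum of $m^s$ copies is at least $\xi^*(m^{-s})$ with probability at least $1-1/e$. Hence $\xi^*(m^{-s})\le2F_s$ at that coordinate, and

$$(\mathbb E|\xi|^\beta)^{1/\beta}\le\sum_{s\ge1}m^{(1-s)/\beta}\,\xi^*(m^{-s})\le2\sum_{s\ge1}4^{1-s}F_s .$$

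The norm of the last expression is at most 8. □

Choose $i_1<i_2<\cdots$ with $i_{j+1}>4^{\beta_j}$, and let $\delta_i$ denote the unit vectors of $\mathcal T$. We define $X$ to be the space of sequences $f=(f_j)$, with $f_j\in X_j$, for which

$$\|f\|=\Big\|\sum_j\|f_j\|\,\delta_{i_j}\Big\|_{\mathcal T}<\infty .$$

It is a sequence lattice. It is reflexive, being a sum of reflexive spaces over a reflexive sequence lattice. For each $j$ it has the following two properties.

(A) *The sum of the stages before $X_j$ has property $(G_{p_0})$.* By the triangle inequality it has $(G_\alpha)$ with $\sqrt\alpha=j\sqrt{\beta_{j-1}}$, and (5) applies.

(B) *The sum of the stages after $X_j$ is $p_{L+1}$-convex with constant 8.* Each of these stages is $\beta_j$-convex with constant 1, and Lemma 4 applies to the outer norm.

## 5. An Estimate for the Index

Fix $j$ and $k\in\{1,2\}$. We regard $X^k$, with the maximum norm, as a space of $\mathbb C^k$-valued functions. An operator on $X$ acts on $X^k$ componentwise, and then commutes with all constant $k\times k$ matrices.

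Let $\omega$ be a $k\times k$ matrix function on the unit sphere of $\mathbb R^n$, with $\|\omega(v)\|\le1$ and $\|\omega(v)-\omega(v')\|\le|v-v'|$. The *$j$-multiplier* $w$ defined by $\omega$ is the operator on $X^k$ that multiplies by $\omega(a/|a|)$ at the points $(a,l)$ of stage $j$ with $a\neq0$. At all other points, including those of the other stages, it is the identity. Note that $\|w\|\le2$.

Let $X_\circ$ be the subspace of $X$ consisting of the functions that vanish on the core of stage $j$. The next result expresses the sense in which $w$ almost commutes with every operator on $X_\circ$.

**PROPOSITION 1.** *There is an absolute constant $c_0>0$ with the following property. Let $w$ be a $j$-multiplier, and let $D\in l_b(X_\circ)$ and $B\in l_b(X_\circ^k)$ satisfy $\|B\|\|D\|\le c_0j$. Then $X_\circ^k$ has no subspace of dimension $d=d_j$ on which*

$$\|y-B[w,D]y\|\le\|y\|/d. \tag{8}$$

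*Proof.* We may assume that $\|D\|=1$ and $\|B\|\le c_0j$. None of the constants $c$ below depends on $c_0$.

*Step 1: a chain of seminorms.* Write $f\in X_\circ$ as $f^-+f^0+f^+$, according to the stages before $j$, equal to $j$, and after $j$. The norm $\max\{\|f^-\|,\|f^0\|,\|f^+\|\}$ is within a factor 3 of the given norm.

For $0\le t\le L$, consider the partition whose members are the union of all earlier stages, the $t$-blocks of stage $j$ with the core removed, and the single points of the later stages. By (A) and (B), this is a $(p_t,p_{t+1})$-layering for the maximum norm. Its seminorm is

$$N_t(\mathbf x)=\max\{\sigma(\mathbf x^-),\ \Lambda_t(\mathbf x^0),\ S(\mathbf x^+)\},$$

where $\Lambda_t$ is the seminorm defined by the $t$-blocks in $X_j$. Complete the chain by

$$N_{-1}(\mathbf x)=\max\{S(\mathbf x^-),S(\mathbf x^0),S(\mathbf x^+)\},\qquad N_{L+1}(\mathbf x)=\max\{\sigma(\mathbf x^-),\sigma(\mathbf x^0),\sigma(\mathbf x^+)\}.$$

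For tuples in $X_\circ^k$, take the maximum over the components. Put $M_t=N_t+q^{-1/2}N_{-1}$. By Lemma 2, (F1) and the definition of $\sigma$, every $T\in l_b(X_\circ^k)$ satisfies

$$M_t(T\mathbf x)\le c\|T\|M_t(\mathbf x),\qquad -1\le t\le L+1. \tag{9}$$

*Step 2: commutators.* Let $K_0$ be the set of points of the earlier stages, and $K_{L+1}$ that of the later stages. For $0\le t\le L+1$,

$$M_{t-1}(\mathbf x)=M_t(\mathbf x)\quad\text{whenever $\mathbf x$ vanishes on }K_t. \tag{10}$$

For $t=0$, this holds because Lemma 3(a) gives $\Lambda_0=S$ outside the core. For $1\le t\le L$, it follows from Lemma 3(b). For $t=L+1$, it holds because $\Lambda_L=\sigma$.

Let $w_t$ be the constant matrix $\omega(v_t)$ for $1\le t\le L$, and let $w_0=w_{L+1}=I$. On $K_t$, the values of $w$ differ from $w_t$ by at most $2/j$. Split $\mathbf x$ into its parts on and off $K_t$. Then (9) and (10) give

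$$M_{t-1}((w-w_t)\mathbf x)\le c\big(j^{-1}M_{t-1}(\mathbf x)+M_t(\mathbf x)\big).$$

Since $[w,D]=(w-w_t)D-D(w-w_t)$, further applications of (9) yield

$$M_{t-1}(B[w,D]\mathbf x)\le c\,c_0\big(M_{t-1}(\mathbf x)+jM_t(\mathbf x)\big). \tag{11}$$

*Step 3: an upper bound for $S$.* Suppose that (8) holds on a $d$-dimensional subspace, and choose a tuple $\mathbf x$ in it by (F4). The norms of the terms of $\mathbf x-B[w,D]\mathbf x$ add up to at most 1. If $c_0$ is small enough, (11) therefore gives

$$M_{t-1}(\mathbf x)\le jM_t(\mathbf x)+c_1,\qquad 0\le t\le L+1,$$

with an absolute constant $c_1$. Hence $M_{t-1}(\mathbf x)+c_1\le2j(M_t(\mathbf x)+c_1)$. Applying this $L+2$ times and using $(2j)^{L+2}=\frac12q^{1/2}$, we get

$$N_{-1}(\mathbf x)\le\tfrac12q^{1/2}\big(N_{L+1}(\mathbf x)+q^{-1/2}N_{-1}(\mathbf x)+c_1\big).$$

As $N_{L+1}(\mathbf x)\le2$, it follows that

$$S(\mathbf x)\le c\,q^{1/2}. \tag{12}$$

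*Step 4: a lower bound for $S$.* We have $[w,D]=(w-I)D-D(w-I)$, and $w-I$ vanishes outside stage $j$. So (8) gives

$$\tfrac18\le\|B[w,D]x_i\|\le c\|B\|\big(\|(Dx_i)^0\|+\|x_i^0\|\big),\qquad 1\le i\le d.$$

By $p_L$-concavity, every tuple $\mathbf f$ in $X_j$ satisfies $(\sum\|f_i\|^{p_L})^{1/p_L}\le S(\mathbf f)$. Take $l_{p_L}$ norms in $i$, and use (6), (F1) and (12):

$$q=d^{1/p_L}\le c\|B\|S(\mathbf x)\le c\,c_0\,j\,q^{1/2}\le c\,c_0\,q .$$

This is impossible if $c_0$ is small enough. □

For an invertible operator $U$ and a projection $e$, define

$$T(U,e)=I+(U-I)e .$$

Direct multiplication shows that

$$T(U^{-1},e)\,T(U,e)=I-(U^{-1}-I)(I-e)[U,e]. \tag{13}$$

Consequently, if $[U,e]$ is compact, then $T(U,e)$ and $T(U^{-1},e)$ are Fredholm operators with opposite indices. In this case $T(U,e)T(U,I-e)-U$ is also compact. Hence

$$\operatorname{ind}T(U^{-1},e)=\operatorname{ind}T(U,I-e)=-\operatorname{ind}T(U,e). \tag{14}$$

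**PROPOSITION 2.** (*Bound for the index of a strong limit.*) *Let $U_\nu,U$ be invertible operators and $e_\nu,e$ projections on $X^k$, with $U_\nu\to U$, $U_\nu^{-1}\to U^{-1}$ and $e_\nu\to e$. Let $C\ge1$ bound the norms of all these operators. Suppose that $[U,e]$ and all the operators $(U_\nu-I)e_\nu$ are compact, and that*

$$[U_\nu,e_\nu]=[U,e]+[w,D_\nu],$$

*where $w$ is a $j$-multiplier, $D_\nu\in l_b(X)$, $\|D_\nu\|\le2C$ and $D_\nu\to0$. If $8C^3\le c_0j$, then*

$$\operatorname{ind}T(U,e)>-d_j .$$

*Proof.* Put $T=T(U,e)$ and $T_\nu=T(U_\nu,e_\nu)$, and suppose that $\operatorname{ind}T\le-d$. Let $Z$ be a closed complement of $N(T)$, and let $F$ be a finite dimensional complement of $R(T)$. There is a $\delta>0$ such that

$$\operatorname{dist}(Tx,F)\ge\delta\|x\|,\qquad x\in Z. \tag{15}$$

Each $T_\nu$ has index zero. So the map $Z\to X^k/F$ induced by $T_\nu$ has index $\dim F-\dim N(T)\ge d$. Its null space

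$$Y_\nu=\{x\in Z:\ T_\nu x\in F\}$$

therefore has dimension at least $d$. We shall cut off finitely many coordinates of $Y_\nu$ and obtain a subspace forbidden by Proposition 1.

Let $H_0$ be the coordinate projection onto the core of stage $j$. Put $B_\nu=(U_\nu^{-1}-I)(I-e_\nu)$, so that $\|B_\nu\|\le4C^2$. For a unit vector $x\in Y_\nu$, (13) gives

$$x=r+B_\nu(I-H_0)[w,D_\nu]x, \tag{16}$$

where

$$r=T(U_\nu^{-1},e_\nu)T_\nu x+B_\nu[U,e]x+B_\nu H_0[w,D_\nu]x .$$

The vectors $T_\nu x$, $[U,e]x$ and $H_0[w,D_\nu]x$ lie in a compact set independent of $x$ and $\nu$. The operators applied to them converge strongly. Hence all the vectors $r$ lie in one compact set.

Set $\eta=\delta/(16C^2d)$. Choose the coordinate projection $H$ onto a finite set containing the core so that $\|(I-H)r\|\le\eta$ for all these $r$. Since $H$ has finite rank, we can then fix $\nu$ so large that

$$4C^2\,\|[w,D_\nu]H\|\le\eta,\qquad \|(T-T_\nu)H\|\le\delta/2 .$$

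Let $x\in Y_\nu$ be a unit vector, and put $y=(I-H)x$. By (15),

$$\delta\le\|(T-T_\nu)x\|\le\delta/2+4C^2\|y\|,$$

so $\|y\|\ge\delta/(8C^2)$. Thus $(I-H)Y_\nu$ is a subspace of $X_\circ^k$ of dimension at least $d$.

Let $B$ be the restriction of $(I-H)B_\nu$ to $X_\circ^k$, and let $D$ be the restriction of $(I-H_0)D_\nu$ to $X_\circ$. Since $w$ commutes with $H_0$, applying $I-H$ to (16) gives

$$\|y-B[w,D]y\|\le2\eta\le\|y\|/d .$$

But $\|B\|\|D\|\le8C^3\le c_0j$, contrary to Proposition 1. □

## 6. A Singular Equation with No Stable Discretization

In this section $n=4$. For a unit vector $v\in\mathbb R^4$, let

$$u(v)=\begin{pmatrix}v_1+iv_2&v_3+iv_4\\-v_3+iv_4&v_1-iv_2\end{pmatrix},$$

where the subscripts now denote coordinates. This matrix is unitary, and $\|u(v)-u(v')\|=|v-v'|$. We also write $u$ for multiplication by $u(a/|a|)$ on $\mathbb C^2$-valued functions on $\mathbb Z^4$, with the value $I$ at $a=0$.

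We need one case of the index theorem [2]. For its lattice form, see [18, Chapter 6].

(F5) Let $P$ be a smooth function on the torus $\mathbb T^4$ whose values are orthogonal projections in $\mathbb C^m$, and let $\mathcal E$ be the bundle of their ranges. Let $P$ act on $l_2(\mathbb Z^4;\mathbb C^m)$ by convolution with its Fourier coefficients. Then $T(u,P)$ is a Fredholm operator on $l_2(\mathbb Z^4;\mathbb C^m\otimes\mathbb C^2)$, with index $\pm\int_{\mathbb T^4}\operatorname{ch}\mathcal E$.

Indeed, $T(u,P)$ is a compact perturbation of $PuP+I-P$. After Fourier transformation, $PuP$ is a pseudodifferential operator with the normalized symbol of the Dirac operator twisted by $\mathcal E$.

Take for $\mathcal E$ the pullback of the quaternionic Hopf bundle under a smooth map $\mathbb T^4\to S^4$ of degree one. Then $m=4$, and the index is $\pm1$. Let $Q_0$ be convolution with the real $8\times8$ matrices

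$$\begin{pmatrix}\operatorname{Re}\hat P(a)&-\operatorname{Im}\hat P(a)\\ \operatorname{Im}\hat P(a)&\operatorname{Re}\hat P(a)\end{pmatrix},\qquad a\in\mathbb Z^4 .$$

These decrease faster than any power of $|a|$. A constant change of basis turns $Q_0$ into $P\oplus\bar P$, where $\bar P$ has the conjugate kernel. So $Q_0$ is a projection. Complex conjugation shows that $T(\bar u,\bar P)$ has the same index as $T(u,P)$. Moreover, $\bar u=JuJ^{-1}$ for the constant matrix $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Therefore, on $l_2$,

$$\operatorname{ind}T(u,Q_0)=2\operatorname{ind}T(u,P)=\pm2. \tag{17}$$

Divide $\{1,\dots,8d_j\}$ into $d_j$ consecutive groups of eight, and let $Q_j$ act on $X_j$ as $Q_0$ on each group. By Lemma 3(c), the norms of the $Q_j$ are bounded independently of $j$. Hence

$$Q=Q_1\oplus Q_2\oplus\cdots$$

is a projection on $X$, and its matrix is real.

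**LEMMA 5.** *Let $w$ be the $j$-multiplier on $X^2$ defined by $u$. Then $[w,Q]$ is compact and $\operatorname{ind}T(w,Q)=\pm2d_j$.*

*Proof.* Outside stage $j$, the commutator vanishes and $T(w,Q)$ is the identity. On stage $j$, write $Q_j=\sum_zm_z\tau_z$, where the $m_z$ are scalar functions and $\|m_z\|_\infty$ decreases rapidly. The commutator $[w,\tau_z]$ is $\tau_z$ followed by multiplication by a matrix function of norm at most $c|z|/(1+|a|)$. It is therefore compact. The series for $[w,Q_j]$ converges in norm, so $[w,Q_j]$ is compact too.

The same estimate shows that $[w^{\pm1},Q_j]$ and their transposes map functions of order $O((1+|a|)^{-s})$ to functions of order $O((1+|a|)^{-s-1})$, for each $s\ge0$. The matrices $w^{\pm1}$ and $Q_j$, and their transposes, preserve these orders. By (13) and induction, every bounded solution of $T(w,Q_j)f=0$ decreases rapidly. The same holds for the transposed equation: exchange $w$ and $w^{-1}$ in (13), and transpose.

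Each of $X_j$, $X_j^*$ and $l_2(\Gamma)$ lies between $l_1(\Gamma)$ and $l_\infty(\Gamma)$. Hence the kernel and cokernel of $T(w,Q_j)$ have the same dimensions on $X_j^2$ as on $l_2(\Gamma)^2$. On the latter space the operator consists of $d_j$ copies of $T(u,Q_0)$, and (17) applies. □

Let $X_{\mathbb R}$ be the real space of real-valued functions in $X$. It is reflexive, has a 1-unconditional basis, and is invariant under $Q$.

**THEOREM 1.** (*Nonexistence of stable discretizations.*) *On the reflexive space $X$ with a 1-unconditional basis, and also on $X_{\mathbb R}$, the projection $A=Q$ has the following properties.*

(a) *Neither $A$ nor $I-A$ is the strong limit of a sequence of finite rank projections.*

(b) *Let $A_\nu\to A$, where each bounded operator $A_\nu$ has finite rank or a finite dimensional null space. If $B_\nu$ is any inner inverse of $A_\nu$, then $\|B_\nu\|\to\infty$. In particular, the approximate solutions $B_\nu b$ are unbounded for all $b$ in a dense $G_\delta$ set.*

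*Proof.* (a) Real projections can be complexified, so it suffices to treat $X$. Suppose that finite rank projections $e_\nu$ converge to $e$, where $e=Q$ or $e=I-Q$. Let $C\ge2$ bound their norms, and choose $j$ with $c_0j\ge8C^3$.

Both $u$ and $u^{-1}$ define $j$-multipliers. By Lemma 5 and (14), one of these, say $w$, satisfies $\operatorname{ind}T(w,e)=-2d_j$. This contradicts Proposition 2, applied with $U_\nu=U=w$ and $D_\nu=e_\nu-e$.

(b) If $\|B_\nu\|$ does not tend to infinity, pass to a subsequence on which it is bounded and all the $A_\nu$ are of the same one of the two kinds. Lemma 1, with $A^+=Q$, gives projections $e_\nu\to Q$ with $N(e_\nu)=N(A_\nu)$. Either all the $e_\nu$ or all the $I-e_\nu$ have finite rank, contrary to (a). The last assertion follows from the Banach–Steinhaus theorem. □

Part (b) includes approximation by operators of the second kind, $A_\nu=I+K_\nu$ with $K_\nu$ compact. For projection methods, such as Galerkin, Petrov–Galerkin and collocation methods, failure occurs even when (1) is solvable, and no consistency assumption is needed.

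**COROLLARY 1.** *Let $A=Q$. For each $\nu$, choose a finite dimensional trial space $Z_\nu$, a bounded linear map $H_\nu$ from the whole space into a finite dimensional space, and a generalized inverse of $\bar A_\nu=H_\nu A|_{Z_\nu}$. Then there is a $b\in R(A)$ for which the residuals $A\bar A_\nu^+H_\nu b-b$ do not tend to zero.*

*Proof.* The operator $G_\nu=\bar A_\nu^+H_\nu$ satisfies $G_\nu AG_\nu=G_\nu$. Since $A^2=A$, the operator $AG_\nu A$ is a finite rank projection. If the residuals tended to zero for every $b\in R(A)$, these projections would converge to $A$. □

*Remark 2.* Preconditioning does not help. If $V_1$ and $V_2$ are invertible, a stable discretization $A_\nu$ of $V_1QV_2$ would give the stable discretization $V_1^{-1}A_\nu V_2^{-1}$ of $Q$.

*Remark 3.* By Remark 1, the identity of $R(Q)$ is not a strong limit of finite rank projections. Theorem 1 is stronger than any such statement about the range. To see this, let $e$ be any projection on a space $Y$ with basis projections $P_\nu$. On $l_2(Y)$, for $\nu\ge2$, let $V_\nu$ be the involution that acts as

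$$\begin{pmatrix}e&I-e\\I-e&e\end{pmatrix}$$

on the first and $\nu$th summands, and as the identity on the others. The finite rank projections $V_\nu(P_\nu\oplus0\oplus\cdots)V_\nu$ converge strongly to $e\oplus0\oplus\cdots$. This operator has the same range as $e$, and it has a stable discretization.

## 7. Galerkin's Method for an Invertible Operator

Now let $X$ be the space constructed with $n=1$, so that $\Gamma=\mathbb Z\times\{1,\dots,8d_j\}$. Define $A$ on every stage by

$$(Af)(a,l)=f(a-1,l).$$

This operator permutes the basis of $X$. By Lemma 3(c), both $A$ and $A^{-1}$ are bounded.

**THEOREM 2.** (*Nonexistence of stable approximations of the second kind.*) *On the reflexive space $X$ with a 1-unconditional basis, and also on $X_{\mathbb R}$, the invertible operator $A$ is not the strong limit of any sequence of invertible operators $A_\nu$ for which $A_\nu-I$ is compact and $\sup_\nu\|A_\nu^{-1}\|<\infty$. The same is true of every operator in the connected component of $A$ in the group of invertible operators.*

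*Proof.* By complexification, it suffices to treat $X$. Suppose that such a sequence converges to $A$. Then

$$A_\nu^{-1}-A^{-1}=A_\nu^{-1}(A-A_\nu)A^{-1}\to0 .$$

Let $C\ge1$ bound the norms of all $A_\nu^{\pm1}$, and choose $j$ with $c_0j\ge8C^3$.

Let $w$ be the scalar $j$-multiplier defined by $\omega(1)=1$ and $\omega(-1)=0$. It is the projection that annihilates the coordinates of stage $j$ with $a<0$, and $[A,w]$ has finite rank. On the other stages, $T(A,w)$ equals $A$. On stage $j$, it is the identity for $a<0$ and a unilateral shift of multiplicity $8d_j$ for $a\ge0$. Hence

$$\operatorname{ind}T(A,w)=-8d_j .$$

This contradicts Proposition 2, applied with $U_\nu=A_\nu$, $e_\nu=e=w$ and $D_\nu=A-A_\nu$.

If $A'$ is in the component of $A$, then $A=\exp(F_1)\cdots\exp(F_m)A'$ for some $F_i\in l_b(X)$; see [8, Chapter 2]. Let $P_\nu$ be the basis projections. If $A'$ had an approximating sequence $A'_\nu$ of the stated kind, then $\exp(P_\nu F_1)\cdots\exp(P_\nu F_m)A'_\nu$ would be one for $A$. □

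**COROLLARY 2.** *Let $A'$ belong to the open set of invertible operators described in Theorem 2. Let $P_\nu\to I$ be any sequence of finite rank projections, and put $\bar A_\nu=P_\nu A'|_{R(P_\nu)}$. Then $\|\bar A_\nu^{-1}\|\to\infty$, where the norm is taken to be infinite if $\bar A_\nu$ is singular. Thus either infinitely many Galerkin systems are singular, or the Galerkin solutions $\bar A_\nu^{-1}P_\nu b$ are unbounded for all $b$ in a dense $G_\delta$ set.*

*Proof.* If the inverses were bounded along a subsequence, the operators $P_\nu A'P_\nu+I-P_\nu$ would contradict Theorem 2. The last assertion follows from the Banach–Steinhaus theorem. □

*Remark 4.* For the permutation $A$ itself, the method succeeds once the finite systems are solved by generalized inverses, as proposed in [21]. Let $P_\nu$ be the basis projections. Then $P_\nu AP_\nu$ is a partial permutation, $P_\nu A^{-1}P_\nu$ is a generalized inverse of it, and $P_\nu A^{-1}P_\nu b\to A^{-1}b$ for every $b$.

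Our proofs need large ratios $p_{t+1}/p_t$. The resulting spaces contain almost isometric copies of $l_\infty^m$ for every $m$, and so have no equivalent uniformly convex norm. We do not know whether either theorem has a counterpart in a uniformly convex space with a basis.
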